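# Centerpoints and Collapse of the Metric Halfspace Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric halfspace depth of Dai and Lopez-Pintado extends Tukey's depth to arbitrary metric spaces. Its robustness guarantee is only as strong as the depth of the deepest point, and we study when a deep point must exist. On a complete connected Riemannian manifold of dimension at least two, every distribution has a point of positive depth if and only if the manifold is a Euclidean space, a round sphere, or a real hyperbolic space. Every other such manifold contains a geodesic segment on which each atomless distribution has identically zero depth. The same alternative holds for locally finite, pure, piecewise Euclidean CAT(0) complexes of dimension at least two without free faces, where the exceptions are exactly the metric Euclidean buildings.

In high dimensions the collapse reaches standard models. For $k\times k$ Wishart matrices with $N\ge k$ degrees of freedom and the affine-invariant metric, put $z^2=k(k^2-1)/(24N)$. As $N\to\infty$, the maximal depth is $\Phi(-z)+o(1)$ and the large-sample breakdown point of the depth median is $\Phi(-z)/\{1+\Phi(-z)\}+o(1)$. Both are always at most $e^{-z^2/2}$. We also prove high-dimensional collapse for isotropic covariance matrices of non-vanishing shape dispersion, and for phylogenetic trees with a fixed binary topology and i.i.d. edge lengths of finite nonzero variance.

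## 1 Introduction

### 1.1 Background

Tukey's depth (Tukey, 1975) ranks multivariate observations from the center outward. The centerpoint theorem guarantees that there is a center to start from: every distribution on $\mathbb R^m$ has a point of depth at least $1/(m+1)$ (Rado, 1946). For a symmetric distribution the maximal depth is at least $1/2$ in every dimension. The robustness of Tukey's median rests on these two facts (Donoho and Gasko, 1992). A parallel theory exists on spheres (Small, 1987; Liu and Singh, 1992), whereas in infinite dimensions the depth can degenerate (Dutta et al., 2011).

Dai and Lopez-Pintado (2023) carried the construction to object data, taking as a halfspace the points that are at least as close to one anchor as to another. They applied it to covariance matrices and phylogenetic trees. They also proved that the deepest point has breakdown point at least $D^*/(1+D^*)$, where $D^*$ is the maximal depth, and hence at least $1/3$ under halfspace symmetry. This leaves two questions. How large is $D^*$ on the spaces for which the depth was designed? Is the median robust there?

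Jiang et al. (2026) remarked that no centerpoint bound is available for this depth. They proved one for a horospherical depth on Hadamard manifolds, building on Rusciano (2018); see also Fletcher et al. (2011).

The work closest to ours is Louvet and Paindaveine (2026). They showed that, on every complete Riemannian manifold other than the three model spaces, a point between two equally weighted observations can have depth zero. This is akin to the classical characterization of those spaces by flat bisectors (Busemann, 1955; Beem, 1975). They also reported uninformative depth regions in data on the torus and on $\mathrm{SO}(3)$, and they developed the anchored depth of Carrizosa (1996) as an alternative. Their two-point distributions still have maximal depth $1/2$, so these examples answer neither question.

### 1.2 Contributions

We settle the existence of deep points in two large classes of spaces, and we compute the robustness of the median in the basic model for covariance data.

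Section 2 introduces *blind segments*. For data on such a geodesic segment, the depth of every point of the space equals its probability mass. The median is then the mode, and an atomless distribution has depth zero everywhere.

Section 3 shows that blind segments exist on every complete connected Riemannian manifold of dimension at least two, apart from the model spaces (Theorem 1). No centerpoint theorem with any positive constant holds on these manifolds, even for smooth positive densities. Among nonpositively curved polyhedral spaces satisfying standard regularity conditions, the spaces that escape are exactly the buildings (Theorem 2).

Section 4 shows that in high dimensions the data need not lie near a special segment. For every isotropic distribution of covariance matrices we bound both the maximal depth and the contamination needed to place the median at an arbitrary point (Theorem 3). For Wishart data we prove a matching lower bound, which gives an exact transition at $N\asymp k^3$ for the depth and the breakdown point (Theorem 4 and Corollary 1). Theorem 5 treats trees with many leaves.

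All results concern the exact depth. Approximations that use finitely many anchors overestimate it, and we make no claim about them. Proofs are given in the Appendix.

## 2 Metric Halfspace Depth and Blind Segments

### 2.1 General Definitions

Throughout, $(\mathcal M,d)$ is a geodesic space whose closed balls are compact, and $X$ has Borel distribution $P$. The *halfspace* with anchors $x_1\ne x_2$ is
$$H_{x_1x_2}=\{y\in\mathcal M: d(y,x_1)\le d(y,x_2)\}.$$
The *metric halfspace depth* and its maximal value are
$$D(x;P)=\inf\{P(H): H\text{ a halfspace},\ x\in H\},\qquad D^*(P)=\sup_x D(x;P).$$
We write $P_n$ for the empirical distribution of $n$ i.i.d. observations, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\Phi$ for the standard normal distribution function. The *model spaces* are $\mathbb R^m$, $\mathbb S^m$ and $\mathbb H^m$, with any rescaling of the distance. Manifolds are smooth and without boundary. For CAT(0) spaces and polyhedral complexes we follow Bridson and Haefliger (1999).

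A geodesic segment $S$ of positive length is *blind* if every $x\in\mathcal M$ lies in a halfspace $H$ with $H\cap S\subset\{x\}$.

**Proposition 1.**

(a) *If $S$ is blind and $P(S)=1$, then $D(x;P)=P(\{x\})$ for all $x\in\mathcal M$.*

(b) *If $Q_j\to P$ weakly, then $\limsup_j D^*(Q_j)\le D^*(P)$.*

Thus $n$ distinct observations on a blind segment all have depth $1/n$, and all other points have depth zero. Part (b) makes the failure stable. If a blind segment exists, then for each $\eta>0$ the distributions with $D^*(P)<\eta$ form a nonempty weakly open set. For each of them, almost surely $D^*(P_n)<\eta$ for all large $n$.

The next lemma handles points outside the segment.

**Lemma 1.** *Every $x\notin C$ lies in a halfspace disjoint from $C$ in each of the following cases.*

(a) *$\mathcal M$ is CAT(0), and $C$ is nonempty, closed and convex.*

(b) *$C$ is a sufficiently short geodesic segment through a point $o$ that has a neighborhood isometric to an open subset of a Riemannian manifold.*

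To prove that a segment $S$ of either kind is blind, it therefore suffices to *isolate* each $x\in S$, that is, to find a halfspace with $H\cap S=\{x\}$.

### 2.2 Examples: Collapse in Common Spaces

**Example 1** (Axial data). In $\mathbb{RP}^m$, $m\ge2$, let $\gamma(s)=[\cos s\,e_1+\sin s\,e_2]$. For small $s$ and $t$,
$$d(\gamma(s),[e_3])=\pi/2,\qquad d(\gamma(s),\gamma(t+\pi/2))=\pi/2-|s-t|.$$
The anchors $[e_3]$ and $\gamma(t+\pi/2)$ isolate $\gamma(t)$, so short pieces of $\gamma$ are blind. The halfspace for $t=0$ is the one in the two-point example of Louvet and Paindaveine (2026).

**Example 2** (Covariance matrices). Let $\mathrm{SPD}(k)$, $k\ge2$, be the positive definite matrices with the affine-invariant distance $d(x,y)=\|\log(x^{-1/2}yx^{-1/2})\|$. The diagonal matrices form an isometric copy of $\mathbb R^k$. Nevertheless, if $X$ is diagonal and its diagonal entries have a joint density, then $D(\cdot;P)\equiv0$ on $\mathrm{SPD}(k)$. This is proved in Appendix C.1.

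**Example 3** (Phylogenetic trees). Let $\mathbb T^k$, $k\ge4$, be the CAT(0) space of rooted trees with $k$ leaves (Billera et al., 2001). A binary topology determines a closed orthant $C=[0,\infty)^{k-2}$.

Regard the root as a leaf, and call two leaves with a common neighbor a cherry. Color the leaves with two colors so that each cherry receives both. Each side of an interior edge contains a cherry, so the coloring is a split incompatible with every interior edge of $C$. Let $w_a$ be the tree having only this split, with length $a\ge0$. Contracting all splits other than this one and those of $C$ does not lengthen paths. It retracts $\mathbb T^k$ onto the union of $C$ and a ray, which meet only at the origin. Hence
$$d(y,w_a)=\|y\|+a\qquad(y\in C).\tag{1}$$

The orthant contains a planar sector $\{(y_1,y_2):|y_2|\le\delta y_1\}$ with apex at the origin, where $0<\delta\le1$. Let $S=\{(1,s):|s|\le\delta\}$. For $|t|\le\delta$, take $x_1=w_a$ with $a=\|(1,t)\|$, and $x_2=(3,-t)$. Then
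$$d((1,s),x_1)=\|(1,s)\|+\|(1,t)\|\ \ge\ \|(2,s+t)\|=d((1,s),x_2),\tag{2}$$
with equality exactly when $s=t$. So $S$ is blind.

## 3 Existence of Deep Points

### 3.1 Riemannian Manifolds

**Theorem 1.** *Let $\mathcal M$ be a complete connected Riemannian manifold of dimension $m\ge2$. The following are equivalent.*

(a) *$\mathcal M$ is a model space.*

(b) *$D^*(P)\ge1/(m+2)$ for every $P$.*

(c) *$D^*(P)>0$ for every $P$.*

(d) *$D^*(P)$ is bounded away from zero over all $P$ with a smooth positive density.*

(e) *$\mathcal M$ has no blind segment.*

The implication from (a) to (b) is classical, and the constant improves to $1/(m+1)$ on $\mathbb R^m$ and $\mathbb H^m$. The new content is that there is no intermediate case: on every other manifold in the theorem, the best centerpoint constant is zero, and it is attained. This applies to $\mathrm{SPD}(k)$ for $k\ge2$, to $\mathrm{SO}(k)$ for $k\ge3$, to flat tori of dimension at least two, and to planar shape spaces with at least four landmarks.

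The proof uses two obstructions, one local and one global. Both also apply to singular spaces.

**Proposition 2.** *$\mathcal M$ has a blind segment in each of the following cases.*

(a) *An open subset of $\mathcal M$ is isometric to a connected open subset of a Riemannian manifold of dimension $m\ge2$, and the sectional curvature is not constant on it.*

(b) *$\mathcal M=\widetilde{\mathcal M}/\Gamma$, where $\widetilde{\mathcal M}$ is a model space of dimension $m\ge2$ and $\Gamma$ is a nontrivial discrete group of isometries that is not generated by reflections.*

Part (b) covers unlabeled networks with real edge weights on $v\ge4$ nodes, which form the quotient of $\mathbb R^{v(v-1)/2}$ by node permutations. A nontrivial permutation moves at least three edges, so it is not a reflection.

### 3.2 Polyhedral Spaces

Once branching is allowed, further spaces escape the collapse. Following Charney and Lytchak (2001), a *metric Euclidean building* is a product of irreducible Euclidean buildings, cones on spherical buildings, trees and Euclidean spaces. Open books and products of spiders are examples.

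**Theorem 2.** *Let $\mathcal M$ be a complete, locally finite, piecewise Euclidean CAT(0) complex of dimension $m\ge2$. Suppose that every cell lies in an $m$-cell and every $(m-1)$-cell lies in at least two $m$-cells. The following are equivalent.*

(a) *$\mathcal M$ is isometric to a metric Euclidean building.*

(b) *$D^*(P)>0$ for every $P$.*

(c) *$\mathcal M$ has no blind segment.*

On a building the proof gives $D^*(P)\ge P(C)/(m+1)$ for every chamber $C$. We do not claim a bound uniform in $P$ when there are infinitely many chambers.

## 4 Depth and Robustness in High Dimensions

### 4.1 Isotropic Covariance Matrices

Let $\mathcal M=\mathrm{SPD}(k)$, $k\ge2$, with the affine-invariant distance. Call $P$ *isotropic about $\Sigma$* if the law of $\Sigma^{-1/2}X\Sigma^{-1/2}$ is invariant under orthogonal conjugation. Wishart distributions are isotropic. So is every distribution whose Riemannian density is a function of $d(\cdot,\Sigma)$.

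Write $\Delta_j(Y)$ for the $j$th leading principal minor of $Y$, and set
$$h(Y)=\frac{k-1}2\log\det Y-\sum_{j=1}^{k-1}\log\Delta_j(Y),\qquad \beta(P)=\Pr\{h(\Sigma^{-1/2}X\Sigma^{-1/2})\ge0\}.$$
Let $R$ be the distance from $X$ to the ray $\{c\Sigma:c>0\}$. It measures dispersion in shape.

**Theorem 3.**

(a) *Let $P$ be isotropic. For all $\epsilon\in[0,1]$ and all $x\ne y$,*
$$D\big(x;(1-\epsilon)P+\epsilon\delta_y\big)\le(1-\epsilon)\beta(P).$$
*In particular $D^*(P)\le\beta(P)$. If $\epsilon>\beta(P)/\{1+\beta(P)\}$, then the arbitrary point $y$ is the unique deepest point of the contaminated distribution.*

(b) *There is an absolute constant $c>0$ such that, for $k\ge3$ and isotropic $P$,*
$$\beta(P)\le E\exp\{-ck\min(R^2,1)\}.$$

(c) *If $P$, isotropic or not, gives no mass to the ray $\{tx:t>0\}$, then $D(x;P)<1/2$.*

If $R$ is bounded below by a constant, an exponentially small fraction of outliers therefore controls the median. This holds even when $P$ is invariant under every isometry fixing $\Sigma$. For such a $P$ with a density, the anchored depth of $\Sigma$ is $1/2$ (Louvet and Paindaveine, 2026, Theorem 3.3), so the loss comes from letting both anchors vary.

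Halfspace symmetry about $x$ means $D(x;P)\ge1/2$. By (c), no distribution with a density on $\mathrm{SPD}(k)$ satisfies the hypothesis behind the breakdown bound $1/3$.

### 4.2 The Wishart Transition

For sample covariance matrices of Gaussian data, the bound $\beta(P)$ is asymptotically exact.

**Theorem 4.** *Let $P$ be a Wishart distribution on $\mathrm{SPD}(k)$ with $N\ge k\ge2$ degrees of freedom and any scale matrix, and put*
$$z=\Big\{\frac{k(k^2-1)}{24N}\Big\}^{1/2}.$$

(a) *$D^*(P)\le\beta(P)\le e^{-z^2/2}$.*

(b) *As $N\to\infty$, uniformly over $2\le k\le N$, both $D^*(P)$ and $\beta(P)$ equal $\Phi(-z)+o(1)$.*

The upper bound holds because the horoball $\{h\ge0\}$ is a limit of halfspaces. The lower bound must control all halfspaces, including those with remote or nearly coincident anchors. Its main step is to show that no bisector has larger mean curvature than the boundary of this horoball. The scale $N\asymp k^3$ is also where Wishart matrices become distinguishable from Gaussian symmetric matrices (Jiang and Li, 2015; Bubeck et al., 2016), although we do not use that result.

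### 4.3 Robustness

A *depth median* selects a deepest point of each sample. Its breakdown point $\epsilon_n^*$ is the least $l/(n+l)$ such that adding $l$ points to the $n$ observations can move it arbitrarily far.

**Corollary 1.** *For i.i.d. observations from an isotropic $P$ on $\mathrm{SPD}(k)$ and any depth median, almost surely*
$$\frac{D^*(P)}{1+D^*(P)}\le\liminf_{n\to\infty}\epsilon_n^*\le\limsup_{n\to\infty}\epsilon_n^*\le\frac{\beta(P)}{1+\beta(P)}.$$
*For Wishart data, both bounds equal $\Phi(-z)/\{1+\Phi(-z)\}+o(1)$ as $N\to\infty$, uniformly over $2\le k\le N$.*

The large-sample breakdown point thus tends to $1/3$ when $N\gg k^3$ and to $0$ when $N\ll k^3$. For $k=100$ and $N=1000$, Theorem 4(a) puts it below $10^{-9}$.

### 4.4 Trees with Many Leaves

The depth also collapses in tree space when all trees share one topology.

**Theorem 5.** *Fix a distribution on $[0,\infty)$ with finite nonzero variance. Let $X\in\mathbb T^k$ have a given binary topology and i.i.d. interior edge lengths with this distribution. Then $D^*(P)\to0$ as $k\to\infty$. The convergence is exponentially fast if the edge lengths are bounded.*

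## Appendix A: Proofs for Section 2

**Proof of Proposition 1.** Part (a) follows directly from the definition.

For (b), fix $\eta>0$. We first show that every $x$ is *interior* to a halfspace of $P$-mass less than $D^*(P)+\eta$. Take $H_{x_1x_2}\ni x$ with mass below this value. If $x=x_1$, then $x$ is already interior. Otherwise move $x_1$ a small distance $\delta$ along a geodesic toward $x$, obtaining $x_1'$. Then $d(x,x_1')<d(x,x_2)$, and
$$H_{x_1'x_2}\subset\{y:d(y,x_1)\le d(y,x_2)+\delta\}.$$
The right side decreases to $H_{x_1x_2}$ as $\delta\downarrow0$, which proves the claim.

Choose $o$ and $r>0$ so that $F=\{y:d(o,y)\ge r\}$ has $P(F)<\eta$. If $d(o,x)\ge2r$, then $x\in H_{xo}\subset F$. The closed ball of radius $2r$ is covered by finitely many halfspaces $H_i$ of mass less than $D^*(P)+\eta$. Hence $D^*(Q_j)\le\max\{Q_j(F),\max_iQ_j(H_i)\}$. These sets are closed, so the portmanteau theorem finishes the proof. ∎

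**Proof of Lemma 1.** (a) The projection $x'$ of $x$ onto $C$ satisfies $d(y,x)^2\ge d(y,x')^2+d(x',x)^2$ for $y\in C$. Use $H_{xx'}$.

(b) Choose a strongly convex ball $B$ about $o$ on which $d(y,\cdot)^2$ is strictly convex for each $y\in B$. Let the length $\lambda$ of $C$ be less than a third of its radius. If $d(x,o)>2\lambda$, use $H_{xo}$.

Otherwise $x\in B$. Let $x'$ be a nearest point of $C$, and let $c$ be the geodesic from $x'$ to $x$. The first variation formula gives $\langle c'(0),\exp_{x'}^{-1}y\rangle\le0$ for $y\in C$. So the strictly convex function $t\mapsto d(y,c(t))^2$ has nonnegative derivative at $0$, and $d(y,x)>d(y,x')$. Use $H_{xx'}$. ∎

## Appendix B: Proofs for Section 3

**Proof of Proposition 2(a).** Let $u,\tau$ be orthonormal vectors at a point $o$ of the given open set. For small $r>0$, let $A(r,u,\tau)$ be the Hessian of $\frac12d(\cdot,\exp_o ru)^2$ at $o$, evaluated at $(\tau,\tau)$. It equals $-r\langle J'(0),\tau\rangle$, where $J$ is the Jacobi field along $s\mapsto\exp_o su$ with $J(0)=\tau$ and $J(r)=0$.

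In a parallel frame, $J(s)=(1-s/r)\tau+O(r^2)$. Let $K(s)$ be the sectional curvature of the parallel transport of the plane spanned by $u$ and $\tau$. Integrating the Jacobi equation twice gives
$$A(r,u,\tau)=1-\int_0^r\frac{(r-s)^2}{r}K(s)\,ds+O(r^4)=1-\frac{K(0)}3r^2-\frac{K'(0)}{12}r^3+O(r^4).$$

Suppose that, for all $o$ and $\tau$, the pair $(K(0),K'(0))$ did not depend on $u\perp\tau$.

- If $m\ge3$, tangent planes sharing a line would have equal curvature. All planes at a point would then have equal curvature, and Schur's lemma would make the curvature constant.
- If $m=2$, comparing $u$ with $-u$ would show that the Gauss curvature has zero differential.

Both conclusions contradict the hypothesis. So there are $o$, $\tau$ and unit vectors $u_1,u_2\perp\tau$ with $A(r,u_1,\tau)>A(r,u_2,\tau)$ for all small $r$. Fix such an $r$.

Let $\gamma(s)=\exp_o s\tau$, and let $u_i(t)$ be the parallel transport of $u_i$ along $\gamma$. Put $x_i(t)=\exp_{\gamma(t)}ru_i(t)$ and
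$$f(t,s)=d(\gamma(s),x_1(t))^2-d(\gamma(s),x_2(t))^2.$$
This function is smooth near $(0,0)$, with $f(t,t)=\partial_sf(t,t)=0$ and $\partial_s^2f(0,0)>0$. For some $\delta>0$ we therefore have $f(t,s)>0$ whenever $|s|,|t|\le\delta$ and $s\ne t$. Thus $H_{x_1(t)x_2(t)}$ isolates $\gamma(t)$ in $\gamma([-\delta,\delta])$. After decreasing $\delta$, Lemma 1(b) shows that this segment is blind. ∎

**Proof of Proposition 2(b).** Write $\tilde d$ for the distance on $\widetilde{\mathcal M}$, so that $d([a],[b])=\min_{g\in\Gamma}\tilde d(a,gb)$. In the spherical case we use the unit sphere. Choose $o$ with trivial stabilizer. In the spherical case $\Gamma$ is finite, so we may also require $go\ne-o$ for all $g\ne-I$.

Consider the Dirichlet polyhedron
$$V=\{x:\tilde d(x,o)\le\tilde d(x,go)\text{ for all }g\in\Gamma\}.$$
We use the following standard facts (Ratcliffe, 2019, Sections 6.6–6.8). In the interior of $V$, the inequalities with $g\neq1$ are strict. Each side of $V$ lies in the bisector of $o$ and $go$ for a unique $g\neq 1$, and in its relative interior all other nontrivial inequalities are strict. The elements associated with the sides generate $\Gamma$. Hence some side belongs to an element $g$ that is not a reflection.

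*Case 1: the space is spherical and $g=-I$.* Suppose that $g'\in\Gamma\setminus\{\pm I\}$. Points $x$ of the side satisfy $0=\langle x,o\rangle\ge\langle x,\pm g'o\rangle$. They are thus orthogonal to the independent vectors $o$ and $g'o$, which is impossible for a side. So $\mathcal M=\mathbb{RP}^m$, and Example 1 applies.

*Case 2: all other situations.* Since $g$ is not a reflection, it fixes no relatively open subset of the side pointwise. Also, $\tilde d(o,\cdot)$ is not constant on any such subset, since that would require a sphere with $go=-o$. We can therefore choose $x_2$ in the relative interior of the side with
$$x_3:=g^{-1}x_2\ne x_2,\qquad r:=\tilde d(o,x_2)<\sup_{x\in V}\tilde d(o,x).$$
The interior of $V$ is connected, dense in $V$, and contains $o$. So it contains a point $x_1$ with $\tilde d(o,x_1)=r$. The only point of the orbit $\Gamma x_1$ nearest to $o$ is $x_1$. The points of $\Gamma x_2$ nearest to $o$ are exactly $x_2$ and $x_3$.

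Here $r>0$, and $r<\pi$ in the spherical case. The unit directions $u_1,u_2,u_3$ from $o$ to the three points are distinct, hence not collinear. Choose a unit vector $\tau$ with
$$\langle u_2-u_1,\tau\rangle<0<\langle u_3-u_1,\tau\rangle,$$
and let $\gamma(s)=\exp_o s\tau$.

For small $t$, let $x_2(t)$ be the projection of $x_2$ onto the bisector of $\gamma(t)$ and $g\gamma(t)$, and let $x_3(t)=g^{-1}x_2(t)$. These two points are equidistant from $\gamma(t)$. Choose $x_1(t)$ at the same distance from $\gamma(t)$, continuously in $t$, with $x_1(0)=x_1$. For small $s$ and $t$, discreteness of $\Gamma$ gives
$$d([\gamma(s)],[x_1(t)])-d([\gamma(s)],[x_2(t)])=\max\{f_2(t,s),f_3(t,s)\},$$
where $f_i(t,s)=\tilde d(\gamma(s),x_1(t))-\tilde d(\gamma(s),x_i(t))$.

We have $f_i(t,t)=0$ and $\partial_sf_i(0,0)=\langle u_i-u_1,\tau\rangle$. Near $(0,0)$, it follows that $f_2>0$ for $s<t$ and $f_3>0$ for $s>t$. The anchors $[x_1(t)]$ and $[x_2(t)]$ thus isolate $[\gamma(t)]$ in a fixed short segment, and Lemma 1(b) applies. ∎

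**Proof of Theorem 1.** Assume (a). On $\mathbb R^m$, statement (b) follows from the centerpoint theorem.

In the Klein model of $\mathbb H^m$, halfspaces are traces of Euclidean halfspaces on the open unit ball. A Euclidean centerpoint has positive Tukey depth, so it lies in that ball.

On $\mathbb S^m$, halfspaces are traces of linear halfspaces of $\mathbb R^{m+1}$. Let $y$ be a centerpoint of $P$ in $\mathbb R^{m+1}$. Then $y/\|y\|$, or any point of the sphere if $y=0$, has depth at least $1/(m+2)$.

Clearly (b) implies (c) and (d). Each of these implies (e) by Proposition 1, because distributions with smooth positive densities are weakly dense.

Finally assume (e). By Proposition 2(a), the curvature is constant. By the Killing–Hopf theorem, $\mathcal M=\widetilde{\mathcal M}/\Gamma$ for a model space and a discrete group acting freely. Such a group contains no reflection, so Proposition 2(b) forces it to be trivial. ∎

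**Proof of Theorem 2.** Assume (a). In each factor, call the following sets chambers: the usual chambers, the cones on spherical chambers, the edges, or the whole Euclidean space, respectively. A chamber and a point always lie in a common apartment, which is an isometrically embedded Euclidean space. Taking products, $\mathcal M$ is a union of closed convex Euclidean chambers, each of which lies in an isometric copy of $\mathbb R^m$ together with any given point. There are countably many chambers by separability.

Choose a chamber $C$ with $P(C)>0$, and identify it with a subset of $\mathbb R^m$. For each $x\in\mathcal M$ there is $\bar x\in\mathbb R^m$ with $d(y,x)=\|y-\bar x\|$ for all $y\in C$. So every halfspace meets $C$ either in the trace of a closed Euclidean halfspace or in all of $C$. A Euclidean centerpoint of $P(\cdot\mid C)$ lies in $C$ and has depth at least $P(C)/(m+1)$. This proves (b), and (b) implies (c) by Proposition 1.

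Now suppose that (a) fails. Charney and Lytchak (2001, first theorem of the Introduction) prove that a complex as in our statement is a metric Euclidean building if all links of dimension at least one are connected and all one-dimensional links have diameter $\pi$. So some cell $\sigma$ has a link $L$ of positive dimension that is either disconnected, or is a connected graph with diameter different from $\pi$.

In the second case $L$ is a finite CAT(1) graph with no vertex of degree one. A shortest cycle is isometrically embedded and has length at least $2\pi$. The diameter therefore exceeds $\pi$.

In both cases there are $\xi,\zeta\in L$ at distance greater than $\pi$, possibly infinite. We may take $\xi$ in the interior of a top-dimensional cell. A short geodesic arc centered at $\xi$ then stays at distance greater than $\pi$ from $\zeta$.

A neighborhood of an interior point of $\sigma$ is isometric to a neighborhood of the origin in $\mathbb R^{\dim\sigma}\times\mathrm{Cone}(L)$ (Bridson and Haefliger, 1999, Chapter I.7). The cone on the arc is a planar sector. The points $w_a$ of the ray toward $\zeta$ satisfy (1) for $y$ in this sector. After rescaling, the neighborhood contains all the points used in (2). That computation and Lemma 1(a) give a blind segment, so (c) fails. ∎

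## Appendix C: Proofs for Section 4

### C.1 Horoballs as Limits of Halfspaces

The maps $Y\mapsto gYg^\top$, with $g$ invertible, are isometries of $\mathrm{SPD}(k)$. We therefore take $\Sigma=I$. Put
$$\rho_i=i-\frac{k+1}2,\qquad \ell_i(Y)=\log\frac{\Delta_i(Y)}{\Delta_{i-1}(Y)},\qquad\Delta_0=1.$$
Then $h=\langle\rho,\ell\rangle$ and $\|\rho\|^2=k(k^2-1)/12$. We identify vectors with diagonal matrices, and $J$ now denotes the permutation matrix that reverses the coordinates. We need four properties of $h$.

**(H1)** The function $h$ is invariant under positive scaling. If $g=LO$ with $L$ lower triangular and $O$ orthogonal, then
$$h(gYg^\top)=h(gg^\top)+h(OYO^\top).$$
This follows from $\sum\rho_i=0$ and $\Delta_j(LYL^\top)=\Delta_j(L)^2\Delta_j(Y)$.

**(H2)** We have
$$h(Y)+h(JYJ)\le-\lambda_{\max}(Y)^{-2}\sum_{i<j}(j-i)Y_{ij}^2.$$
To see this, split $Y$ after index $j$ into diagonal blocks $A_j,C_j$ and off-diagonal block $B_j$. Let $M_j=A_j^{-1/2}B_jC_j^{-1/2}$. The left side equals $\sum_{j<k}\log\det(I-M_jM_j^\top)$. This is at most $-\sum_j\|M_j\|^2\le-\lambda_{\max}^{-2}\sum_j\|B_j\|^2$.

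**(H3)** For symmetric $U$, the function $t\mapsto h(e^{tU})$ is concave, and
$$h(e^{tU})=t\langle\rho,U\rangle-\frac{t^2}2\sum_{i<j}(j-i)U_{ij}^2+O(t^3).$$
Indeed, by the Cauchy–Binet formula each $\Delta_j(e^{tU})$ is a nonnegative combination of exponentials in $t$, hence log-convex. Its logarithm is $t\sum_{a\le j}U_{aa}+\frac{t^2}2\sum_{a\le j<b}U_{ab}^2+O(t^3)$.

**(H4)** If $Y$ is not scalar, it has an orthogonal conjugate $Y'$ with $JY'J=Y'$ and $h(Y')<0$. To construct it, take as eigenvectors $(e_i\pm e_{k+1-i})/\sqrt2$, together with the middle coordinate vector if $k$ is odd. Assign distinct eigenvalues to $(e_1\pm e_k)/\sqrt2$. Then $Y'_{1k}\ne0$, and (H2) applies.

**Lemma 2.** *Let $Q$ be any distribution on $\mathrm{SPD}(k)$, let $gxg^\top=I$, and let $\eta\in\mathbb R$. Then*
$$D(x;Q)\le Q\{Y:h(gYg^\top)+\eta\log\det(gYg^\top)\ge0\}.$$

*Proof.* By invariance, take $x=g=I$. If the unit vector $u$ has strictly increasing coordinates, or all coordinates equal, then
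$$d(Y,e^{ru})-r\to-\langle u,\ell(Y)\rangle\qquad(r\to\infty).\tag{3}$$
This is the known formula for Busemann functions (Bridson and Haefliger, 1999, Chapter II.10), and we recall the argument. It is immediate for equal coordinates. In the increasing case, the ordered eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ of $e^{-ru/2}Ye^{-ru/2}$ are within bounded factors of $e^{-ru_1},\dots,e^{-ru_k}$. Their $j$th elementary symmetric function is therefore asymptotic to $\lambda_1\cdots\lambda_j$. As a sum of principal minors, it is also asymptotic to $\Delta_j(Y)e^{-r(u_1+\dots+u_j)}$. Thus $\log\lambda_i=-ru_i+\ell_i(Y)+o(1)$, which gives (3).

Suppose that $\eta\ne0$, and set
$$w=\rho+\eta\mathbf 1,\qquad u_2=-\operatorname{sign}(\eta)\frac{\mathbf 1}{\sqrt k},\qquad s=-\frac{2\langle u_2,w\rangle}{\|w\|^2}>0,\qquad u_1=u_2+sw.$$
Then $u_1$ is a unit vector with strictly increasing coordinates. The halfspace $H_r$ with anchors $e^{ru_1}$ and $e^{ru_2}$ contains $I$. By (3),
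$$d(Y,e^{ru_1})-d(Y,e^{ru_2})\to-s\{h(Y)+\eta\log\det Y\}.$$
So $H_r$ eventually excludes each $Y$ with $h(Y)+\eta\log\det Y<0$. Fatou's lemma gives the claim. The case $\eta=0$ follows by letting $\eta\to0$. ∎

**Proof of the claim in Example 2.** Nondiagonal points have depth zero by Lemma 1(a).

Let $K$ be the symmetric Sylvester–Kac matrix, which is tridiagonal with zero diagonal and $K_{i,i+1}=\frac12\sqrt{i(k-i)}$. Its eigenvalues are $\rho_1,\dots,\rho_k$, so $K=O^\top\rho\,O$ for some orthogonal $O$. Let $V$ be diagonal and not scalar, and put $U=OVO^\top$. Then $\langle\rho,U\rangle=\langle K,V\rangle=0$. Moreover $U$ is not diagonal, because $V$ does not commute with $K$. By (H3), $h(e^U)<0$.

For diagonal $x$, Lemma 2 with $g=Ox^{-1/2}$ and $\eta=0$ now gives $D(x;P)\le P\{tx:t>0\}=0$. ∎

### C.2 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3(a).** By (H4), we can choose $g$ with $gxg^\top=I$ such that $y'=gyg^\top$ commutes with $J$ and satisfies either $h(y')<0$, or $y'=tI$ with $t\ne1$. Replacing $g$ by $Jg$ changes neither $gxg^\top$ nor $y'$. By (H2), we may therefore also assume $h(gg^\top)\le0$. Isotropy and (H1) then give
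$$\Pr\{h(gXg^\top)\ge0\}=\Pr\{h(gg^\top)+h(X)\ge0\}\le\beta(P).$$
In both cases for $y'$, there are $\eta_j\to0$ with $h(y')+\eta_j\log\det y'<0$. Apply Lemma 2 to the contaminated distribution with $\eta=\eta_j$. The atom at $y$ contributes nothing, and Fatou's lemma gives the bound $(1-\epsilon)\beta(P)$. The last assertion holds because $y$ has depth at least $\epsilon$. ∎

For the other two parts, let $O$ be Haar distributed on the orthogonal group, and put $q(Y)=\Pr\{h(OYO^\top)\ge0\}$.

**Proof of Theorem 3(b).** By isotropy, $\beta(P)=Eq(X)$. Up to scaling and orthogonal conjugation, $X=e^a$ with $a$ diagonal, $\operatorname{tr}a=0$ and $\|a\|=R$. By (H3), $q(e^a)\le q(e^{a/\|a\|})$ if $\|a\|>1$. It thus suffices to prove $q(e^a)\le e^{-ckr^2}$ for $0<r=\|a\|\le1$.

Let $Y=Oe^aO^\top$, where we may take $O$ Haar distributed on $\mathrm{SO}(k)$. The eigenvalues of $Y$ lie in $[e^{-1},e]$. The traceless part $Y_0$ of $Y$ satisfies
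$$\|Y_0\|^2=\frac1k\sum_{i<j}(e^{a_i}-e^{a_j})^2\ge e^{-2}r^2.$$
Orthogonal invariance gives $EY_{ij}^2=\|Y_0\|^2/\{(k-1)(k+2)\}$ for $i\ne j$. Since $\sum_{i<j}(j-i)=k(k^2-1)/6$, property (H2) yields
$$Eh(Y)\le-e^{-4}kr^2/16.$$

The Euclidean gradient $G$ of $h$ at $Y$ is $\frac{k-1}2Y^{-1}$ minus the sum of the inverses of the proper leading blocks, padded with zeros. So $\|G\|_{\rm op}\le ek$. The gradient of $O\mapsto h(Oe^aO^\top)$ on $\mathrm{SO}(k)$ therefore has norm at most
$$\|YG-GY\|\le2\|G\|_{\rm op}\|Y-I\|\le10kr.$$
For $k\ge3$, a function on $\mathrm{SO}(k)$ with gradient bounded by $L$ in the Frobenius metric exceeds its mean by $t$ with probability at most $\exp(-c_0kt^2/L^2)$, where $c_0>0$ is absolute (Meckes, 2019, Chapter 5). Taking $t=e^{-4}kr^2/16$ and $L=10kr$ proves the bound. ∎

**Proof of Theorem 3(c).** Take $x=I$. Averaging Lemma 2 over $g=O$, with $\eta=0$, gives $D(I;P)\le Eq(X)$.

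Let $Y$ be nonscalar. The events $\{h(OYO^\top)\ge0\}$ and $\{h(JOYO^\top J)\ge0\}$ both have probability $q(Y)$. By (H2), they occur together only if $OYO^\top$ is diagonal, which has probability zero. By (H4), both fail on a nonempty open set. Hence $q(Y)<1/2$. ∎

**Proof of Corollary 1.** The squared distance $d(x,y)^2$ is the sum of the squared logarithms of the eigenvalues of $x^{-1}y$. The halfspaces thus form a definable family in the real exponential field. This structure is o-minimal (Wilkie, 1996), and definable families in o-minimal structures have finite VC dimension (Laskowski, 1992). Hence $\eta_n=\sup_H|P_n(H)-P(H)|\to0$ almost surely.

The lower bound follows from the inequality $\epsilon_n^*\ge D^*(P_n)/\{1+D^*(P_n)\}$ of Dai and Lopez-Pintado (2023, Section 3.3).

For the upper bound, add $l$ copies of an arbitrary point $y$. By Theorem 3(a), every $x\ne y$ then has depth at most $n\{\beta(P)+\eta_n\}/(n+l)$, while $y$ has depth at least $l/(n+l)$. So $y$ is the unique median as soon as $l>n\{\beta(P)+\eta_n\}$. The Wishart statement follows from Theorem 4(b). ∎

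### C.3 Proof of Theorem 4

The lower bound rests on a curvature estimate that is uniform over all anchors.

**Lemma 3.** *Let $f=\frac12\{d(\cdot,x_1)^2-d(\cdot,x_2)^2\}$ on $\mathrm{SPD}(k)$. At every point, its Riemannian gradient and Hessian satisfy*
$$\|\operatorname{Hess}f\|_{\rm op}\le\|\nabla f\|,\qquad|\operatorname{tr}\operatorname{Hess}f|\le\|\rho\|\,\|\nabla f\|.$$

*Proof.* By homogeneity we work at $I$. With $a_i=\log x_i$, we have $\nabla f=a_2-a_1$. Let $\operatorname{ad}_aV=aV-Va$. The Jacobi operator in direction $a$ is $-\operatorname{ad}_a^2/4$, and it is parallel along $e^{ta}$. The Hessian of $\frac12d(\cdot,e^a)^2$ is therefore the restriction to symmetric matrices of $\varphi(\operatorname{ad}_a)$, where
$$\varphi(s)=(s/2)\coth(s/2),\qquad|\varphi'|\le1/2.$$

Work in an orthonormal eigenbasis of $a$, so that $\operatorname{ad}_a$ is diagonal on the matrix units $E_{ij}$. By the Daleckii–Krein formula (Bhatia, 1997, Section V.3), the derivative of $\varphi(\operatorname{ad}_a)$ in a symmetric direction $b$ is the entrywise product of $\operatorname{ad}_b=b\otimes I-I\otimes b$ with a matrix of divided differences of $\varphi$. Let $|b|$ be the matrix of absolute values of the entries of $b$. The entries of the derivative are dominated by those of $\frac12(|b|\otimes I+I\otimes|b|)$, so its operator norm is at most $\|b\|$. Integrating along the segment from $a_2$ to $a_1$ proves the first bound.

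Let $\alpha$ and $\alpha'$ be the increasingly ordered spectra of $a_1$ and $a_2$. Let $\omega=\alpha-\alpha'$, with increasing rearrangement $\omega_{(i)}$. Then
$$|\operatorname{tr}\operatorname{Hess}f|=\Big|\sum_{i<j}\{\varphi(\alpha_i-\alpha_j)-\varphi(\alpha_i'-\alpha_j')\}\Big|\le\frac12\sum_{i<j}|\omega_i-\omega_j|=\sum_i\rho_i\omega_{(i)}\le\|\rho\|\|\omega\|.$$
The Hoffman–Wielandt inequality gives $\|\omega\|\le\|a_1-a_2\|$. ∎

By Bartlett's decomposition, $X=BB^\top$, where $B$ is lower triangular with independent entries, $B_{ii}^2\sim\chi^2_{N-i+1}$, and $B_{ij}$ standard normal for $i>j$. In particular $h(X)=\sum_i\rho_i\log B_{ii}^2$.

**Proof of Theorem 4(a).** Let $\nu=\frac12\{N-(k-1)/2\}$, so that $(N-i+1)/2=\nu-\rho_i/2$. Since $\sum\rho_i=0$,
$$\beta(P)\le Ee^{h(X)/2}=\prod_{i=1}^k\frac{\Gamma(\nu)}{\Gamma(\nu-\rho_i/2)}.$$
For $|t|<\nu$, Euler's product gives
$$\log\frac{\Gamma(\nu+t)\Gamma(\nu-t)}{\Gamma(\nu)^2}=-\sum_{j\ge0}\log\Big\{1-\frac{t^2}{(\nu+j)^2}\Big\}\ge\frac{t^2}\nu.$$
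Pairing $\rho_i$ with $-\rho_i$ yields $\beta(P)\le\exp\{-\|\rho\|^2/(8\nu)\}$. This is at most $e^{-z^2/2}$, because $z^2=\|\rho\|^2/(2N)$ and $2\nu\le N$. ∎

**Proof of Theorem 4(b).** By (a) and a subsequence argument, it suffices to treat sequences along which $N\to\infty$ and $z$ has a finite limit. Then $k=O(N^{1/3})$. All implied constants below are independent of the anchors.

*Step 1: normal limits.* Put
$$\sigma^{-2}=N-(k+1)/2,\qquad \xi_i=\log(\sigma^2B_{ii}^2).$$
Thus $\sigma k\to0$, $\sigma k^{3/2}=O(1)$, and $\sigma\|\rho\|/\sqrt2=z+o(1)$.

The variable $\log\chi^2_j$ has mean $\log(j-1)+O(j^{-2})$, variance $2/j+O(j^{-2})$, and $r$th cumulant $O(j^{1-r})$ for each fixed $r\ge3$. Consequently
$$\|E\xi+\sigma^2\rho\|=O(k^{5/2}/N^2)=o(\sigma),\qquad\|\xi\|=O_p(\sigma\sqrt k).\tag{4}$$
For any sequence of symmetric matrices $v$ with $\|v\|=1$, define
$$W(v)=\sum_iv_{ii}(\xi_i-E\xi_i)+2\sigma\sum_{i>j}v_{ij}B_{ij}.$$
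The variable $W(v)/(\sqrt2\sigma)$ is centered, its variance tends to one, and each higher cumulant tends to zero. It is therefore asymptotically standard normal.

By (4), $h(X)/\|\rho\|=W(\rho/\|\rho\|)-\sigma^2\|\rho\|+o(\sigma)$. Hence $\beta(P)=\Phi(-z)+o(1)$.

Since $D^*(P)\le\beta(P)$ and scaling is an isometry, it remains to show that
$$\Pr(\sigma^2X\in H)\ge\Phi(-z)-o(1)\tag{5}$$
for every sequence of halfspaces $H$ containing $I$. Write $H=\{f\le0\}$, where $f$ is a positive multiple of a function as in Lemma 3, normalized so that $v=\nabla f(I)$ has norm one. Then $f(I)\le0$. Lemma 3 and Gronwall's inequality give $\|\nabla f(Y)\|\le e^{d(I,Y)}$.

*Step 2: derivatives in triangular coordinates.* Let $\delta=N^{-1/12}$. Let $\mathcal B$ be the set of lower triangular $T$ with $\|T-I\|\le\delta$, and put $F(T)=f(TT^\top)$.

For $T\in\mathcal B$, let $v_T$ and $A_T$ be the Riemannian gradient and Hessian at $I$ of $Y\mapsto f(TYT^\top)$. Then $\|v_T\|\le1+O(\delta)$. The matrix logarithm gives normal coordinates at $I$. Expanding $\log\{(I+Z)(I+Z)^\top\}$ for lower triangular $Z$ therefore yields
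$$F(T+TZ)=F(T)+2\langle v_T,Z\rangle+\tfrac12q_T(Z)+o(\|Z\|^2),$$
where
$$q_T(Z)=A_T(Z+Z^\top,Z+Z^\top)+\langle v_T,\,2ZZ^\top-(Z+Z^\top)^2\rangle.$$
By Lemma 3, $|q_T(Z)|\le10\|v_T\|\|Z\|^2$. The Euclidean Hessian of $F$ is the quadratic form $E\mapsto q_T(T^{-1}E)$, so it has bounded operator norm on $\mathcal B$. Since $\langle\nabla F(T),TZ\rangle=2\langle v_T,Z\rangle$, it follows that
$$\|\nabla F(T)-\nabla F(I)\|=O(\delta),\qquad\|v_T-v\|=O(\delta).\tag{6}$$

We next bound the Euclidean Laplacian of $F$ in the entries below the diagonal. For $i>j$, let $S_{ij}=(E_{ij}+E_{ji})/\sqrt2$. Then
$$q_T(E_{ij})=2A_T(S_{ij},S_{ij})+\langle v_T,E_{ii}-E_{jj}\rangle.$$
We have $\sum_{i>j}(E_{ii}-E_{jj})=2\rho$. The $k$ diagonal directions contribute $O(k)$ to $\operatorname{tr}A_T$. Also,
$$\sum_{i>j}\|(T^{-1}-I)E_{ij}\|\le k^{3/2}\|T^{-1}-I\|=O(k^{3/2}\delta).$$
Combining these facts with (6) and the trace bound of Lemma 3 gives, uniformly on $\mathcal B$,
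$$\frac12\sum_{i>j}\frac{\partial^2F}{\partial T_{ij}^2}=\frac12\sum_{i>j}q_T(T^{-1}E_{ij})\le\|\rho\|+\langle v,\rho\rangle+O(k+k^{3/2}\delta).\tag{7}$$

*Step 3: interpolation.* Realize the entries $B_{ij}$, $i>j$, as the values at time one of independent standard Brownian motions, independent of $\xi$. Let $G_t$ be the strictly lower triangular matrix of these motions, and put $T_t=e^{\xi/2}+\sigma G_t$. Then $T_1T_1^\top=\sigma^2X$.

By (4) and Doob's inequality, $\sup_{t\le1}\|T_t-I\|=O_p(\sigma k)=o_p(\delta)$. So the path stays in $\mathcal B$ with probability tending to one.

Taylor's formula along the geodesic $e^{t\xi}$, together with (4) and $f(I)\le0$, gives
$$F(T_0)=f(e^\xi)\le\langle v,\xi-E\xi\rangle-\sigma^2\langle v,\rho\rangle+o_p(\sigma).$$
Here the remainder is $O_p(\|\xi\|^2)=O_p(\sigma^2k)=o_p(\sigma)$.

Apply Itô's formula to $F(T_t)$, stopped on leaving $\mathcal B$. By (6), replacing $\nabla F(T_t)$ with $\nabla F(I)$ in the stochastic integral causes an error of variance $O(\sigma^2\delta^2)$. The drift is bounded by $\sigma^2$ times the right side of (7), and $\sigma^2(k+k^{3/2}\delta)=o(\sigma)$. Hence
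$$F(T_1)-F(T_0)\le2\sigma\sum_{i>j}v_{ij}B_{ij}+\sigma^2\{\|\rho\|+\langle v,\rho\rangle\}+o_p(\sigma).$$
Adding the last two displays cancels the terms in $\langle v,\rho\rangle$ and leaves
$$f(\sigma^2X)\le W(v)+\sigma^2\|\rho\|+o_p(\sigma).$$
The normal limit in Step 1 now gives (5). ∎

### C.4 Proof of Theorem 5

Let $m=k-2$, and take $C$ and $w_a$ from Example 3. Let $\mu$ and $s^2$ be the mean and variance of an edge length. Define $\eta>0$ by $\mu+4\eta=(\mu^2+s^2)^{1/2}$.

Points outside $C$ have depth zero by Lemma 1(a). For $x\in C$, write $x=\|x\|u$ with $u\in C$ a unit vector. Put $b=E\langle X,u\rangle$, so that $0\le b\le\mu\sqrt m$.

Suppose first that $\|x\|\ge b+\eta\sqrt m$. The halfspace with anchors $2x$ and $0$ contains $x$, and it meets $C$ in $\{y:\langle y,u\rangle\ge\|x\|\}$. Thus
$$D(x;P)\le\Pr\{\langle X,u\rangle-b\ge\eta\sqrt m\}.$$

Suppose next that $\|x\|<b+\eta\sqrt m$. For $r>2\|x\|$, equation (1) shows that the halfspace with anchors $w_{r-2\|x\|}$ and $ru$ contains $x$. For $y\in C$,
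$$d(y,w_{r-2\|x\|})-d(y,ru)\to\|y\|+\langle y,u\rangle-2\|x\|\qquad(r\to\infty).$$
Fatou's lemma gives $D(x;P)\le\Pr\{\|X\|+\langle X,u\rangle<2b+2\eta\sqrt m\}$. This event cannot occur when both $\|X\|\ge(\mu+3\eta)\sqrt m$ and $\langle X,u\rangle\ge b-\eta\sqrt m$.

The two cases together show that
$$D^*(P)\le\Pr\{\|X\|^2<(\mu+3\eta)^2m\}+\sup_{\|u\|=1}\Pr\{|\langle X-EX,u\rangle|\ge\eta\sqrt m\}.$$
The first term tends to zero by the law of large numbers, since $E\|X\|^2=(\mu+4\eta)^2m$. The second is at most $s^2/(\eta^2m)$ by Chebyshev's inequality. For bounded edge lengths, Hoeffding's inequality makes both terms exponentially small in $m$. ∎
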